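\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximation Schemes and a Hardness Barrier for Global Estimation of Mixed Logit, Probit, and Log-Concave Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed logit and multinomial probit are usually fitted by local optimization of a nonconcave likelihood. We give, to our knowledge, the first polynomial-time approximation schemes for the global maximum of these likelihoods when the number of utility coefficients is part of the input. For mixed logit with a fixed number of independent normal random coefficients, a randomized algorithm reaches the supremum of the average log-likelihood within additive error $\eps$, in time polynomial in the input size and $1/\eps$. For each fixed $\eps$, randomized polynomial time also suffices in three further settings: probit with a fixed number of alternatives and unrestricted covariance; the same model with an unknown log-concave error density; and mixed logit with a fixed number of independent random coefficients whose log-concave densities are unknown. The data are arbitrary and no parameter is assumed bounded. The method also gives a scheme for nested logit of any depth, with a fixed number of nests, on its full parameter space. Independence of the random coefficients cannot be dropped. With two correlated normal coefficients, approximating the supremum within $1/40$ is NP-hard, although only three parameters enter nonconvexly.
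\end{abstract}

\section{Introduction}

An assortment, a price list, or a transport plan computed from a choice model inherits the errors of the fit behind it. For multinomial logit (MNL), the numerical part of that fit is reliable because the log-likelihood is concave (McFadden 1974). MNL, however, fixes the distribution of unobserved utility. Models with realistic substitution patterns estimate this distribution together with the utility coefficients, and concavity is then lost. This happens in nested logit, mixed logit, and multinomial probit (Train 2009).

Pham and Mai (2026) recently obtained a global guarantee for two-level nested logit. They search over the nest dissimilarities and solve convex programs in the utility coefficients. For a fixed number of nests, this gives an additive polynomial-time approximation scheme (PTAS). The guarantee is relative to a declared compact domain, and their branch-and-bound analysis assumes a relaxation-error condition. They list mixed logit as a direction for further work.

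Their result suggests a general principle: estimation should be tractable whenever the error distribution is low-dimensional, however many utility coefficients there are. Two difficulties stand between this principle and a theorem. First, the maximum-likelihood problem has no declared domain. Variances can tend to zero or infinity at different rates, and covariance matrices can become singular. Second, the shape of the error distribution is rarely known, and leaving it free makes the search infinite-dimensional.

We overcome both difficulties for the main model families, and we exhibit a standard family for which the principle is false. Let $s$ be the bit length of the data. For mixed logit with $r$ independent normal random coefficients, we approximate the unconstrained supremum of the average log-likelihood within $\eps$ in randomized time
\[
(s/\eps)^{O(r)}.
\]
The numbers of individuals, alternatives, repeated choices, and nonrandom coefficients affect only the base of this bound. If just two of the random coefficients may be correlated, no PTAS exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

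The positive results rest on a compactness property of the likelihood itself. A fit explains each observation by a polyhedron of unobserved utilities. We fill that polyhedron with small cubes and ask which other parameters keep the cubes inside it. This requirement is linear, jointly in the coefficients and the error scales. Every fit is therefore matched by one whose coefficients and scales have polynomially many bits, and only polynomially many orders of magnitude need to be searched. The contributions are:
\begin{itemize}
\item \emph{Mixed logit.} For a fixed number of independent normal random coefficients, we give a randomized scheme that is polynomial in $s$ and $1/\eps$. It covers panel data and error components on overlapping nests (Theorem~\ref{thm:main}, family A).
\item \emph{Multinomial probit.} For a fixed number of alternatives, we give a randomized PTAS over all covariance matrices, including nearly singular ones (family C).
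\item \emph{Unknown error shape.} Both schemes extend, as randomized PTASs, from normal to unknown log-concave densities (families B and D). They return coefficients and a density in the stated family, with two-sided bounds on the optimal value.
\item \emph{Nested logit without a declared domain.} For a given tree of any depth with $L$ nests, deterministic time $(s/\eps)^{O(L)}$ suffices on the full parameter space (Theorem~\ref{thm:tree}).
\item \emph{A hardness barrier.} With two correlated normal coefficients and five alternatives, approximation within $1/40$ is NP-hard (Theorem~\ref{thm:hard}). For a fixed number of correlated coefficients, a scheme exists if the time may depend polynomially on bounds on their variances and attributes (Proposition~\ref{prop:bounded}).
\end{itemize}

These are complexity results about likelihood values. The polynomials are large, the bounds of Theorem~\ref{thm:main} hold with a prescribed probability over the algorithm's random choices, and we report no experiments.

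Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:model} defines the models. Section~\ref{sec:fixed} treats a fixed error distribution. Section~\ref{sec:global} gives the approximation schemes, Section~\ref{sec:corr} treats correlated coefficients, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Related Literature}\label{sec:lit}

\paragraph{Discrete-choice estimation.}
For fixed dissimilarities, the nested-logit log-likelihood is concave (Daganzo and Kusnic 1993) and has an exponential-cone formulation (Pham, Mai, and Hoang 2025). Concavity under a fixed log-concave error density follows from the theorem of Pr\'ekopa (1973); see Pratt (1981) and Caplin and Nalebuff (1991). Mixed logit (McFadden and Train 2000) is estimated in practice by simulation and multistart search (Helveston 2023), and probit covariances are known to be fragile (Keane 1992). Mixed-integer formulations of simulated likelihood (Fern\'andez Antol\'in 2018) carry no polynomial time bound. The closest result is that of Pham and Mai (2026), from whom we take the division into an outer search and an inner convex problem. On a compact set of well-conditioned covariance matrices, their grid argument and Pr\'ekopa's theorem would already handle normal errors. Our work concerns what lies outside such a set.

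\paragraph{Semiparametric and shape-constrained likelihood.}
Cosslett (1983), Fox et al.\ (2011), and Gu and Koenker (2022) estimate unknown distributions in choice models through problems that are convex once the nonrandom coefficients are fixed. D\"umbgen, Samworth, and Schuhmacher (2011) introduce regression with unknown log-concave errors. That problem is only biconcave and has been approached by stochastic search (Samworth 2018). Axelrod et al.\ (2019) compute the log-concave density estimate in polynomial time, without regression coefficients. Proposition~\ref{prop:list} is a crude, constructive relative of the bracketing bounds of Kim and Samworth (2016).

\paragraph{Global optimization and sampling.}
Our inner solver combines log-concave sampling (Lov\'asz and Vempala 2006, Kook and Vempala 2025), optimization by sampling (Kalai and Vempala 2006), and replication of latent variables (Doucet, Godsill, and Robert 2002; Lele, Dennis, and Lutscher 2007). Exact optimization with one nonconvex direction is NP-hard (Pardalos and Vavasis 1991, Matsui 1996). Our reduction adapts Matsui's idea of encoding a Boolean vector in a number and its square. The likelihood then converts an exponentially small error into a constant gap.

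\section{The Choice Models and Their Likelihood}\label{sec:model}

Individual $n\in[N]$ performs tasks $t\in[T_n]$. In each task she chooses the alternative of highest utility from a menu $S_{nt}\subseteq[J]$, where $J\ge2$. The data consist of the menus, the choices, and rational attribute vectors $a_{ntj}\in\R^p$ and $b_{ntj}\in\R^r$. Their bit length $s$ is at least each of $J$, $p$, $r$, and $\sum_nT_n$. A density is \emph{log-concave} if it has the form $e^{-\varphi}$ with $\varphi:\R^d\to\R\cup\{\infty\}$ convex.

In \emph{mixed logit}, the utilities are
\begin{equation}\label{eq:mxl}
U_{ntj}=\beta^\top a_{ntj}+\zeta_n^\top b_{ntj}+G_{ntj}.
\end{equation}
The $G_{ntj}$ are independent standard Gumbel variables, and $\zeta_n\in\R^r$ is drawn once per individual from an unknown distribution $F$. When $b_{ntj}$ lists nest indicators, this is the error-components model. In the \emph{additive-error model}, $T_n=1$ and
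\begin{equation}\label{eq:arum}
U_{nj}=\beta^\top a_{nj}+\xi_{nj}.
\end{equation}
Only differences matter, so we set $\xi_{n1}=0$ and let $F$ be the distribution of the other $J-1$ errors. We study four families, each with unrestricted means and variances.
\begin{center}
\begin{tabular}{cll}
\toprule
Family & Model & Admissible $F$\\
\midrule
A & \eqref{eq:mxl} & $r$ independent normal coordinates\\
B & \eqref{eq:mxl} & $r$ independent coordinates with log-concave densities\\
C & \eqref{eq:arum} & any nondegenerate normal distribution on $\R^{J-1}$ (probit)\\
D & \eqref{eq:arum} & any log-concave density on $\R^{J-1}$\\
\bottomrule
\end{tabular}
\end{center}
Family D contains MNL, probit, and every sum of independent normal and heteroscedastic extreme-value errors.

\paragraph{Likelihood.}
Let $P_n(\beta,F)$ be the probability of all choices recorded for individual $n$. The estimation problem is
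\[
V^\star=\sup_{\beta\in\R^p,\ F}\cL(\beta,F),\qquad
\cL(\beta,F)=\frac1N\sum_{n=1}^N\log P_n(\beta,F).
\]
The supremum need not be attained. Each family contains uniform choice, at least as a limit. Hence $V^\star\ge-H_0$, where $H_0=\max_n\sum_t\log|S_{nt}|$.

The mean of $F$ enters the utilities linearly. We therefore append $b_{ntj}$, or alternative-specific constants, to the attributes $a_{ntj}$. It then suffices to compete with centered distributions. At the end, the appended coefficients are moved back into the mean.

\paragraph{Latent form.}
We describe the recorded choices as an event $\omega_n\in K_n(\beta,w)$ for a latent vector $\omega_n\in\R^{m_n}$, where
\begin{equation}\label{eq:latent}
K_n(\beta,w)=\{\omega:\ x_{ni}^\top\beta+z_{ni}^\top D(w)\,\omega\ge0\ \text{ for all } i\}.
\end{equation}
There is one inequality $i$ for each rejected alternative, with rational $x_{ni}$ and $z_{ni}\ne0$. The latent coordinates are divided into groups, and the diagonal matrix $D(w)$ multiplies group $g$ by a scale $w_g>0$. The set $K_n$ is unchanged when $(\beta,w)$ is multiplied by a positive number. In mixed logit, each standardized random coefficient forms its own group, and the Gumbel terms share a scale $w_0$. The latent form of \eqref{eq:arum} is given in Section~\ref{sec:global}.

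\section{Estimation for a Fixed Error Distribution}\label{sec:fixed}

Let $d=r$ in mixed logit and $d=J-1$ in the additive-error model. A \emph{candidate} consists of an invertible rational matrix $A$ and a density $\hat g\propto e^{-\psi}$ on $\R^d$. Here $\psi$ is a rational convex quadratic, or a sum of maxima of rational affine functions. The candidate specifies $F$ as the distribution of $A\eta$ with $\eta\sim\hat g$.

Given integers $R$ and $\Gamma$, let $\widetilde P_n(\beta)$ be the probability that the recorded choices occur, that $\|\eta\|_\infty\le\Gamma$, and that all Gumbel terms, if any, lie in $[-R,R]$. The truncated objective $\widetilde\cL=N^{-1}\sum_n\log\widetilde P_n$ is at most $\cL$. Throughout, $\tau\in(0,1/2]$ is a rational working tolerance.

\begin{proposition}[Fixed-distribution estimation]\label{prop:fixed}
Take a candidate whose normalizing constant is known within a factor $e^{\pm\tau/2}$, and let $H\ge1$. Put $\widetilde V=\max_{\|\beta\|_\infty\le\Gamma}\widetilde\cL(\beta)$. A randomized algorithm returns $\hat\beta$ and $\hat\ell$ such that, with probability at least $1-\alpha$,
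\[
\widetilde\cL(\hat\beta)\ge\hat\ell-\tau,
\qquad\text{and}\qquad
\hat\ell\ge\widetilde V-3\tau\ \text{ if }\ \widetilde V\ge-H.
\]
Its time is polynomial in $s$, the size of the candidate, $H$, $R$, $\log\Gamma$, $1/\tau$, and $\log(1/\alpha)$.
\end{proposition}

\paragraph{Proof idea and implications.}
An integer power of the likelihood is the marginal of an explicit log-concave function of $\beta$ and several copies of the latent variables. A draw from this function concentrates near the maximizer. The guarantee thus concerns the exact choice probabilities, with no fixed set of simulation draws.

\section{Global Estimation over the Full Parameter Space}\label{sec:global}

We now build a short list of candidates, one of which is nearly optimal. Three reductions are needed. They control the scales, the shape, and the correlations of the errors.

\begin{proposition}[Scale reduction]\label{prop:scale}
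Suppose that each $\omega_n$ in \eqref{eq:latent} has a log-concave density with mean in $[-1,1]^{m_n}$ and $\delta^2I\preceq\Cov(\omega_n)\preceq JI$, where $0<\delta\le1$. Suppose also that $\Pr\{\omega_n\in K_n(\beta,w)\}\ge e^{-H}$ for all $n$. Then there is a point $(\beta',w')$ with $\|\beta'\|_\infty\le\Gamma$ and $1\le w'_g\le\Gamma$ such that
\[
\Pr\{\omega_n\in K_n(\beta',w')\cap[-R,R]^{m_n}\}\ge(1-\tau)\Pr\{\omega_n\in K_n(\beta,w)\}\quad\text{for all }n.
\]
The integers $R$ and $\Gamma$ can be computed from $s,H,\delta,\tau$ alone. Both $R$ and $\log\Gamma$ are polynomial in $s$, $H$, and $\log(1/(\delta\tau))$.
\end{proposition}

\paragraph{Proof idea and implications.}
Almost all the mass of $K_n$ is covered by small cubes lying inside it. Keeping their vertices inside $K_n$ imposes exponentially many linear inequalities on $(\beta,w)$, but each inequality has a short encoding. The system therefore has a short solution. The algorithm never constructs this system and uses only the resulting bound $\Gamma$.

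\begin{proposition}[Dominating densities]\label{prop:list}
For each $d$ there is a constant $C_d$ with the following property. In time $\exp(C_d\tau^{-O(d)})$, one can list densities $\hat g\propto e^{-\psi}$, with $\psi$ a maximum of rational affine functions, and approximate their normalizing constants within a factor $e^{\pm\tau/2}$. Every centered log-concave density $g$ on $\R^d$ with covariance between $I$ and $4I$ satisfies $g\le e^\tau\hat g$ almost everywhere for some listed $\hat g$. For normal $g$, a list of $(d/\tau)^{O(d^2)}$ centered normal densities suffices.
\end{proposition}

\paragraph{Proof idea and implications.}
We replace $-\log g$ by the maximum of its affine minorants from a finite grid and show that the total mass barely grows. Pointwise domination protects the probability of every event, however small. Closeness in total variation would not do this, and a single rare choice can dominate the log-likelihood.

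\medskip
For the additive-error model, let $\sigma_{jk}>0$ be the standard deviation of $\xi_k-\xi_j$. Let $\cT$ be a minimum spanning tree of the alternatives under these lengths. Orient its edges arbitrarily. For an edge $e=(j,k)$, put $w_e=\sigma_{jk}$ and $\eta_e=(\xi_k-\xi_j)/w_e$. Every error difference is a signed sum of terms $w_e\eta_e$ along a path. This gives the form \eqref{eq:latent} with $\omega=\eta$ and one group per edge.

\begin{proposition}[Spanning-tree regularization]\label{prop:mst}
Let $(\beta,F)$ belong to family C or D, with $F$ centered and $\cL(\beta,F)\ge-\log J-1$. There is a rational $\delta\in(0,1]$, depending only on $J$ and $\tau$, with $\log(1/\delta)=O(J\log J/\tau)$, such that the following holds. Replacing $\eta$ by $\eta'=\eta+\delta Z$, with $Z$ an independent standard normal vector, keeps the model in its family and lowers $\cL$ by at most $3\tau$. Moreover, $\delta^2I\preceq\Cov(\eta')\preceq JI$.
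\end{proposition}

\paragraph{Proof idea and implications.}
Noise on the edges of a minimum spanning tree is small relative to every pairwise difference at once, so likely choices are barely affected. With probability $2^{-(J-1)}$, the noise favors the chosen alternative on every edge, so unlikely choices lose only a bounded factor. Thus all serious ill-conditioning in \eqref{eq:arum} is described by a tree of scales, much as in nested logit.

\paragraph{Algorithm 1.}
\begin{enumerate}
\item Set $\tau=1/\lceil11/\eps\rceil$. Take $\delta=1$ for families A and B, and take $\delta$ from Proposition~\ref{prop:mst} for C and D. Take $R$ and $\Gamma$ from Proposition~\ref{prop:scale} with $H=N(H_0+1)$. Increase $\Gamma$ if necessary so that $\Gamma\ge4R\sqrt J/\delta$.
\item For A and B, list every diagonal matrix $A$ whose entries are powers of two in $[1/(2\Gamma),\Gamma]$. Pair it with every product of $r$ univariate densities from Proposition~\ref{prop:list}, taken with tolerance $\tau/r$.
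\item For C and D, list every spanning tree, every vector $\hat w$ of powers of two in $[1,\Gamma]$, and every invertible matrix $M$ whose entries are multiples of $\delta/(5d)$ bounded by $2\sqrt J$. Let $A\eta$ be the error vector whose edge differences are $\operatorname{diag}(\hat w)M\eta$. Pair $A$ with every density from Proposition~\ref{prop:list}.
\item Apply Proposition~\ref{prop:fixed}, with $H=H_0+1$, to each candidate. Return the fit with the largest $\hat\ell$, together with $LB=\hat\ell-\tau$ and $UB=\hat\ell+10\tau$.
\end{enumerate}
Families A and C use the normal lists.

\begin{theorem}[Global estimation]\label{thm:main}
For any data and any $\eps,\alpha\in(0,1)$, Algorithm 1 returns a model $(\hat\beta,\hat F)$ in the specified family such that, with probability at least $1-\alpha$,
\[
LB\le\cL(\hat\beta,\hat F)\le V^\star\le UB,\qquad UB-LB\le\eps .
\]
Up to a polynomial factor in $\log(1/\alpha)$, its running time is
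\begin{align*}
\text{A: }&\ (s/\eps)^{O(r)}, &
\text{B: }&\ s^{O(r)}\exp\!\big((2r/\eps)^{O(1)}\big),\\
\text{C: }&\ s^{O(J)}\exp\!\big(O(J^3\log J/\eps)\big), &
\text{D: }&\ s^{O(J)}\exp\!\big(C_J\,\eps^{-O(J)}\big),
\end{align*}
where $C_J$ depends only on $J$.
\end{theorem}

\paragraph{Proof idea and implications.}
The three reductions carry any nearly optimal model to a listed candidate at a total cost of $O(\tau)$. For fixed $r$ or $J$, the exponent of $s$ is independent of $\eps$ and $p$. In family A one may replace $\eps$ by $\eps/N$, which gives the summed log-likelihood to any fixed accuracy in polynomial time. In family D, the upper bound applies to all coefficients and all log-concave error densities simultaneously.

\subsection{Nested Logit without a Declared Domain}

The scale reduction also applies to nested logit. Fix a rooted tree whose leaves are the alternatives, with $L\ge1$ internal nodes besides the root. The root has scale $1$. Every other internal node $u$ has a scale $\lambda_u>0$ that is at most the scale of its parent. For each observation, delete the subtrees with no available alternative and define
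\[
q_j=\beta^\top a_{nj}\ \text{ at a leaf},\qquad
q_u=\lambda_u\log\sum_{c\text{ child of }u}e^{q_c/\lambda_u}.
\]
Then $\log P_n$ is the sum of $(q_c-q_u)/\lambda_u$ over the edges $(u,c)$ leading from the root to the chosen leaf.

\begin{theorem}[Nested logit]\label{thm:tree}
For a given tree and $\eps\in(0,1)$, a deterministic algorithm finds in time $(s/\eps)^{O(L)}$ an estimate whose average log-likelihood is within $\eps$ of the supremum over all $\beta\in\R^p$ and all admissible scales.
\end{theorem}

\paragraph{Proof idea and implications.}
The likelihood is a stable function of scale ratios and normalized utility gaps, and keeping these nearly constant is a linear requirement. The theorem needs neither a compact domain nor a relaxation-error condition, and it allows any depth. The price is an unspecified constant in the exponent, where Pham and Mai (2026) have exactly the number of free nests. For fixed $J$, enumerating the trees also selects the nesting structure.

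\section{Correlated Random Coefficients}\label{sec:corr}

With two jointly normal coefficients, the mixed-logit log-likelihood is concave once the three entries of the covariance matrix are fixed. Counting nonconvex parameters therefore predicts a PTAS. The prediction is wrong.

\begin{theorem}[Hardness with two correlated coefficients]\label{thm:hard}
Consider \eqref{eq:mxl} with $r=2$, $J=5$, and $T_n=1$. Let $F$ range over the bivariate normal densities, or over any family of log-concave densities that contains them. It is NP-hard to compute $V^\star$ within additive error $1/40$. Hence this model has no guarantee like Theorem~\ref{thm:main} unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\paragraph{Proof idea and implications.}
Three observations each require $\zeta$ to fall in a tiny square whose center depends on $\beta$. If the centers are collinear, a nearly singular distribution assigns all three squares far more mass than is otherwise possible. Deciding whether they can be made collinear encodes satisfiability. The reduction uses exponentially large variances, and the next result shows that such growth is essential.

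\begin{proposition}[Bounded correlated coefficients]\label{prop:bounded}
Let $\bar\sigma,\bar b\ge1$ be integers with $\|b_{ntj}\|_2\le\bar b$. In time $(s\bar\sigma\bar b/\eps)^{O(r^2)}\poly(\log(1/\alpha))$, a randomized algorithm finds a mixed logit model with jointly normal coefficients. With probability at least $1-\alpha$, its average log-likelihood is at least that of every such model with $\Cov(\zeta)\preceq\bar\sigma^2I$, minus $\eps$.
\end{proposition}

\paragraph{Proof idea and implications.}
A variance bound lets us add a little isotropic noise and reuse the reductions above. The returned covariance need not obey the bound. A compact domain is thus dispensable for families A--D and for nested logit, but for correlated mixed logit it changes the complexity of the problem.

\section{Conclusion}\label{sec:concl}

Global likelihood approximation on an unrestricted parameter space is possible in polynomial time for mixed logit with a fixed number of independent random coefficients and for probit with a fixed number of alternatives. Both results survive replacing normality by an unknown log-concave shape. Two correlated random coefficients make the problem NP-hard, so the number of nonconvex parameters does not determine tractability by itself.

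We do not know whether probit admits a scheme polynomial in $1/\eps$. Deterministic versions of Theorem~\ref{thm:main}, and regional bounds that would make the outer search practical, also remain open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Axelrod B, Diakonikolas I, Sidiropoulos A, Stewart A, Valiant G (2019) A polynomial time algorithm for log-concave maximum likelihood via locally exponential families. arXiv:1907.08306.

Caplin A, Nalebuff B (1991) Aggregation and imperfect competition: On the existence of equilibrium. \emph{Econometrica} 59.

Cosslett SR (1983) Distribution-free maximum likelihood estimator of the binary choice model. \emph{Econometrica} 51.

Daganzo CF, Kusnic M (1993) Two properties of the nested logit model. \emph{Transportation Science} 27.

Doucet A, Godsill SJ, Robert CP (2002) Marginal maximum a posteriori estimation using Markov chain Monte Carlo. \emph{Statistics and Computing} 12.

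D\"umbgen L, Samworth R, Schuhmacher D (2011) Approximation by log-concave distributions, with applications to regression. \emph{Annals of Statistics} 39.

Fern\'andez Antol\'in A (2018) \emph{Dealing with Correlations in Discrete Choice Models}. PhD thesis, EPFL.

Fox JT, Kim K, Ryan SP, Bajari P (2011) A simple estimator for the distribution of random coefficients. \emph{Quantitative Economics} 2.

Gr\"otschel M, Lov\'asz L, Schrijver A (1988) \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Gu J, Koenker R (2022) Nonparametric maximum likelihood methods for binary response models with random coefficients. \emph{Journal of the American Statistical Association} 117.

Helveston JP (2023) logitr: Fast estimation of multinomial and mixed logit models with preference space and willingness-to-pay space utility parameterizations. \emph{Journal of Statistical Software} 105.

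Kalai AT, Vempala S (2006) Simulated annealing for convex optimization. \emph{Mathematics of Operations Research} 31.

Keane MP (1992) A note on identification in the multinomial probit model. \emph{Journal of Business \& Economic Statistics} 10.

Kim AKH, Samworth RJ (2016) Global rates of convergence in log-concave density estimation. \emph{Annals of Statistics} 44. arXiv:1404.2298.

Kook Y, Vempala SS (2025) Sampling and integration of logconcave functions by algorithmic diffusion. \emph{STOC}. arXiv:2411.13462.

Lele SR, Dennis B, Lutscher F (2007) Data cloning: Easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. \emph{Ecology Letters} 10.

Lov\'asz L, Vempala S (2006) Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. \emph{FOCS}.

Lov\'asz L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} 30.

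Matsui T (1996) NP-hardness of linear multiplicative programming and related problems. \emph{Journal of Global Optimization} 9.

McFadden D (1974) Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}. Academic Press.

McFadden D, Train K (2000) Mixed MNL models for discrete response. \emph{Journal of Applied Econometrics} 15.

Pardalos PM, Vavasis SA (1991) Quadratic programming with one negative eigenvalue is NP-hard. \emph{Journal of Global Optimization} 1.

Pham HG, Mai T (2026) Globally optimal estimation of nested logit models. arXiv:2610.25038.

Pham HG, Mai T, Hoang MH (2025) On the estimation of multinomial logit and nested logit models: A conic optimization approach. arXiv:2509.01562.

Pratt JW (1981) Concavity of the log likelihood. \emph{Journal of the American Statistical Association} 76.

Pr\'ekopa A (1973) On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34.

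Samworth RJ (2018) Recent progress in log-concave density estimation. \emph{Statistical Science} 33.

Schrijver A (1986) \emph{Theory of Linear and Integer Programming}. Wiley.

Train KE (2009) \emph{Discrete Choice Methods with Simulation}, 2nd ed. Cambridge University Press.

\endgroup

\clearpage
\appendix
\begin{center}{\Large\bfseries Appendix: Proofs}\end{center}

\section*{Appendix Outline}
We first state the published results that we use. We then prove the approximation schemes, followed by the results on correlated coefficients. Auxiliary notation is local to each proof, and $\|\cdot\|$ denotes the Euclidean or operator norm.

\section*{Appendix: Cited Results}
\begin{description}
\item[(F1)] Marginals of log-concave functions are log-concave. Log-concave densities are preserved by products, convolutions, and surjective linear maps (Pr\'ekopa 1973).

\item[(F2)] A log-concave variable $X$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $\Pr\{|X-\E X|\ge t\sigma\}\le e^{1-t}$ (Lov\'asz and Vempala 2007, Section 5).

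\item[(F3)] For each $d$ there are rational $a,\rho\in(0,1]$ and $b\ge1$ with the following property. Every centered log-concave density $e^{-\varphi}$ on $\R^d$ with covariance between $I$ and $4I$ satisfies $\varphi(x)\ge a\|x\|-b$ for all $x$, and $\varphi(x)\le b$ for $\|x\|\le\rho$. This follows by a linear change of variables from the isotropic case (Lov\'asz and Vempala 2007; Kim and Samworth 2016, Theorem 5 of the arXiv version).

\item[(F4)] A nonempty polyhedron in $\R^k$, defined by rational inequalities of encoding length at most $\ell$ each, contains a rational point of encoding length $\poly(k,\ell)$. The number of inequalities is irrelevant (Schrijver 1986, Theorem 10.2).

\item[(F5)] Let $\mathcal P$ be a full-dimensional rational polytope, and let $\Psi$ be an efficiently computable convex function on $\mathcal P$ with Lipschitz constant $\Lambda\ge2$. One can sample from the density proportional to $e^{-\Psi}$ on $\mathcal P$ within total variation $\tau$. One can also estimate $\int_{\mathcal P}e^{-\Psi}$ within a factor $e^{\pm\tau}$, with failure probability $\alpha$. The time is polynomial in the size of $\mathcal P$, $\log\Lambda$, $1/\tau$, and $\log(1/\alpha)$ (Lov\'asz and Vempala 2006; Kook and Vempala 2025, Theorems 1.6--1.8). The starting ball required by these algorithms is obtained by shrinking an inscribed ball toward an approximate minimizer of $\Psi$.
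\end{description}

\section*{Appendix: Proofs of the Approximation Schemes}

\paragraph{Proof of Proposition~\ref{prop:fixed}.}
Write $\poly$ for a polynomial in the quantities listed in the statement. Let $\omega_n$ collect $\eta$ and the Gumbel terms of individual $n$. The pairs $(\beta,\omega_n)$ with $\|\beta\|_\infty\le\Gamma$ that satisfy the truncated event form a rational polytope. The negative log-density of $\omega_n$ is convex, since a Gumbel coordinate $y$ contributes $y+e^{-y}$. On the truncation box its Lipschitz constant is $2^{\poly}$. By (F1), $\Phi=-\sum_n\log\widetilde P_n$ is convex.

The Lipschitz bound also implies that the density is at most $2^{\poly}$ on the box. Changing $\beta$ translates the bounding hyperplanes of the event, whose normals are nonzero rational vectors. Hence each $\widetilde P_n$ is Lipschitz in $\beta$ with constant $2^{\poly}$.

Put $c=\lceil2p/\tau\rceil$. Form the polytope $\mathcal P$ whose variables are $\beta$ and $c$ copies of every $\omega_n$, each copy satisfying the truncated event. If $\mathcal P$ is not full-dimensional, then $\Phi\equiv\infty$ by continuity of the $\widetilde P_n$, and we return $\hat\ell=-\infty$. Otherwise, use (F5) to sample from the product of the latent densities on $\mathcal P$. The $\beta$-marginal of this distribution is proportional to $e^{-c\Phi}$.

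Let $\beta^\star$ minimize $\Phi$, with value $\Phi^\star$, and let $Z(t)=\int e^{-t(\Phi-\Phi^\star)}\,d\beta$. Shrinking the domain toward $\beta^\star$ by a factor $\theta\in(0,1)$ and using convexity gives $Z(t/\theta)\ge\theta^pZ(t)$. Thus $t^pZ(t)$ is nondecreasing, and
\[
\E[\Phi-\Phi^\star]=-Z'(c)/Z(c)\le p/c\le\tau/2 .
\]
By Markov's inequality, a draw accurate to total variation $1/4$ has $\Phi\le\Phi^\star+\tau$ with probability at least $1/4$. If $\widetilde V\ge-H$, every $\widetilde P_n$ is at least $e^{-NH-1}$ at such a draw. Rounding it toward zero to polynomially many bits then increases $\Phi$ by at most $\tau$.

Make $O(\log(2/\alpha))$ draws and round them. At each, estimate every $\widetilde P_n$ within a factor $e^{\pm\tau}$ by (F5); linear programming detects the value zero. Return the draw with the largest estimate $\hat\ell$ of $\widetilde\cL$. With probability at least $1-\alpha$, all estimates are within $\tau$ and, if $\widetilde V\ge-H$, some draw has $\widetilde\cL\ge\widetilde V-2\tau$. Both claims follow. \hfill$\square$

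\paragraph{Proof of Proposition~\ref{prop:scale}.}
Let $m$ bound the dimensions $m_n$, and let $q$ bound the number of inequalities defining each $K_n$. Both are polynomial in $s$. Choose an integer $R$ and a number $h$, a power of $1/2$, such that
\[
m\exp\!\big(1-(R-1)/\sqrt J\big)\le\tfrac12\tau e^{-H},\qquad
qh\sqrt m/\delta\le\tfrac12\tau e^{-H}.
\]
Both $R$ and $\log(1/h)$ can be taken polynomial in $s$, $H$, and $\log(1/(\delta\tau))$. Divide $[-R,R]^{m_n}$ into closed grid cubes of side $h$. Let $Q_n$ be the union of those contained in $K_n(\beta,w)$.

A point of $K_n(\beta,w)\setminus Q_n$ either lies outside $[-R,R]^{m_n}$, or lies on the feasible side of a bounding hyperplane and within distance $h\sqrt m$ of it. By (F2), the first event has probability at most $\tau e^{-H}/2$. The projection of $\omega_n$ on any unit vector is log-concave with standard deviation at least $\delta$. Hence each of the at most $q$ slabs has probability at most $h\sqrt m/\delta$. It follows that
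\[
\Pr\{\omega_n\in Q_n\}\ge(1-\tau)\Pr\{\omega_n\in K_n(\beta,w)\}.
\]

Now consider the following system in $(\beta',w')$:
\[
w'_g\ge1\ \text{ for all }g,\qquad
x_{ni}^\top\beta'+z_{ni}^\top D(w')\,v\ge0
\]
for all $n$, all $i$, and all vertices $v$ of cubes in $Q_n$. The system is linear, and $(\beta,w)/\min_gw_g$ solves it. Every inequality has encoding length polynomial in $s$, $\log R$, and $\log(1/h)$. By (F4), some solution has all entries bounded by a number $\Gamma$ of the stated size. The set $K_n(\beta',w')$ is convex and contains the vertices of every cube in $Q_n$, so it contains $Q_n$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:list}.}
Write $g=e^{-\varphi}$, and take $a,b,\rho$ from (F3). We will choose integers $R,H\ge1$ and a rational $\theta\in(0,1/2)$ depending only on $d$ and $\tau$. Put
\[
\Lambda=\frac{H+b}{\theta\rho},\qquad h=\frac{\theta a}{d},\qquad
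\varphi_\Lambda(x)=\inf_y\{\varphi(y)+\Lambda\|x-y\|\}.
\]
The function $\varphi_\Lambda$ is convex and $\Lambda$-Lipschitz, and $-b\le\varphi_\Lambda\le\varphi$. We claim that
\begin{equation}\label{eq:lip}
\varphi_\Lambda(x)\ge\min\{\varphi((1-\theta)x)-2\theta b,\ H\}.
\end{equation}
If $\|x-y\|>\theta\rho$, then $\varphi(y)+\Lambda\|x-y\|\ge H$. Otherwise $(1-\theta)x=(1-\theta)y+\theta u$ with $\|u\|\le\rho$. Convexity then gives $\varphi((1-\theta)x)\le(1-\theta)\varphi(y)+\theta b\le\varphi(y)+2\theta b$. This proves \eqref{eq:lip}.

Let $\mathcal A$ be the finite set of affine functions whose coefficients are multiples of $h$ bounded in absolute value by $\Lambda R+b+1$. Fix $x$ with $\|x\|\le R$, and let $f_0$ be an affine function supporting $\varphi_\Lambda$ at $x$. Its slope has norm at most $\Lambda$, and its intercept lies in $[-b-\Lambda R,\,b]$. For every $u$ with $\|u\|\le a$, the function
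\[
y\mapsto(1-\theta)f_0(y)+\theta(u^\top y-b)
\]
is a minorant of $\varphi$, by (F3). Choose $u$ so that the slope lies in $h\mathbb Z^d$, and round the intercept down to a multiple of $h$. The result is a minorant $f\in\mathcal A$ with $f(x)\ge(1-\theta)\varphi_\Lambda(x)-\theta(R+b)-h$. By \eqref{eq:lip},
\[
f(x)\ge\min\{\varphi((1-\theta)x),H\}-\theta(H+R+3b+1).
\]

Let $\psi$ be the maximum of $a\|\cdot\|_\infty-b$ and all minorants of $\varphi$ in $\mathcal A$. Then $\psi\le\varphi$, and
\[
\int e^{-\psi}\le\int_{\|x\|>R}e^{b-a\|x\|_\infty}dx
+e^{\theta(H+R+3b+1)}\big[(1-\theta)^{-d}+(2R)^de^{-H}\big].
\]
Take $R$ and then $H$ to be large multiples of $\log(2/\tau)$, and take $\theta$ to be a small multiple of $\tau/\log(2/\tau)$, with constants depending on $d$. The right side is then at most $e^\tau$. For $\hat g=e^{-\psi}/\int e^{-\psi}$ we obtain $g\le e^{-\psi}\le e^\tau\hat g$.

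The list has one density for each subset of $\mathcal A$, always including the term $a\|\cdot\|_\infty-b$, and $|\mathcal A|\le C_d\tau^{-O(d)}$. Each listed $\psi$ grows at least linearly and has coefficients bounded by $C_d\tau^{-O(1)}$. A Riemann sum with $C_d\tau^{-O(d)}$ points, after enlarging $C_d$, therefore gives its normalizing constant to the required accuracy.

Finally, let $g$ be normal with covariance $\Sigma$. Round the entries of $\Sigma+(\tau/d)I$ symmetrically to the nearest multiples of $\tau/d^2$. The resulting matrix satisfies $\Sigma\preceq\hat\Sigma\preceq(1+2\tau/d)\Sigma$. Thus $g/\hat g\le(\det\hat\Sigma/\det\Sigma)^{1/2}\le e^\tau$. There are $(d/\tau)^{O(d^2)}$ possible matrices $\hat\Sigma$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:mst}.}
Here $d=J-1$. The vector $\eta$ is an invertible linear image of the errors. Hence $\eta'$ has a log-concave density by (F1), and it is normal if $\eta$ is. Since $\Cov(\eta)$ has unit diagonal, $\delta^2I\preceq\Cov(\eta')\preceq(d+\delta^2)I\preceq JI$.

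Fix an observation with chosen alternative $j$. Let $P$ and $P'$ be its probabilities before and after the change. The choice occurs when $D_k:=\xi_k-\xi_j\le t_k$ for every available $k\ne j$, where $t_k$ is the difference of systematic utilities. The change adds to $D_k$ the independent variable
\[
E_k=\delta\sum_{e\text{ on the path from }j\text{ to }k}\pm w_eZ_e .
\]
Every edge on this path has $w_e\le\sigma_{jk}$, because $\cT$ is a minimum spanning tree. Thus $\E|E_k|\le\delta\sqrt d\,\sigma_{jk}$. By (F2), $D_k$ has density at most $1/\sigma_{jk}$, so $\Pr\{D_k\le t_k<D_k+E_k\}\le\delta\sqrt d$. A union bound gives
\begin{equation}\label{eq:add}
P'\ge P-\delta d^{3/2}.
\end{equation}
All paths from $j$ traverse a given edge in the same direction, so $Z_e$ carries the same sign in every $E_k$ that contains it. With probability $2^{-d}$, all these signed terms are negative, and then $E_k\le0$ for all $k$. Therefore
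\begin{equation}\label{eq:mult}
P'\ge2^{-d}P.
\end{equation}

Put $H_1=d(\log J+1)/\tau$, and let $\delta$ be the largest power of $1/2$ with $\delta d^{3/2}\le\tau e^{-H_1}$. If $P\ge e^{-H_1}$, then \eqref{eq:add} gives $\log P'\ge\log P-2\tau$. The other observations form a fraction at most $(\log J+1)/H_1=\tau/d$ of the sample. By \eqref{eq:mult}, each loses at most $d\log2$. The average loss is at most $3\tau$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:main}.}
Choose a centered model with $\cL\ge V^\star-\tau$. We show that some listed candidate has $\widetilde V\ge V^\star-7\tau$.

\emph{Families A and B.} Standardize each random coefficient and use the latent form \eqref{eq:latent}. The Gumbel terms have mean in $[0,1]$ and variance $\pi^2/6$, so the latent covariance lies between $I$ and $2I$. Every $P_n$ is at least $e^{-N(H_0+1)}$. Apply Proposition~\ref{prop:scale}, which costs at most $-\log(1-\tau)\le2\tau$, and divide the resulting point by the Gumbel scale $w'_0$. Now $\|\beta\|_\infty\le\Gamma$, and every random-coefficient scale lies in $[1/\Gamma,\Gamma]$.

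Write each scale as a power of two times a factor in $[1,2)$, and absorb this factor into the standardized coordinate. The coordinates remain independent, centered, and log-concave, and they remain normal in family A. Their variances lie in $[1,4]$. The retained event confines them to $[-2R,2R]\subseteq[-\Gamma,\Gamma]$. Replace each density by a dominating one from Proposition~\ref{prop:list}, with tolerance $\tau/r$. Each truncated probability falls by a factor of at most $e^\tau$. The result is a listed candidate with $\widetilde V\ge V^\star-4\tau$.

\emph{Families C and D.} Apply Proposition~\ref{prop:mst}, at cost $3\tau$. Every $P_n$ is still at least $e^{-N(H_0+1)}$, so Proposition~\ref{prop:scale} applies, at cost $2\tau$. Absorb factors in $[1,2)$ as before, so that the edge scales $\hat w_e$ are powers of two in $[1,\Gamma]$. The resulting latent vector $\eta''$ has covariance $\Sigma$ with $\delta^2I\preceq\Sigma\preceq4JI$.

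Round the entries of $\frac23\Sigma^{1/2}$ to the nearest multiples of $\delta/(5d)$, and call the result $M$. The rounding error has norm at most $\delta/10$. Hence the singular values of $\Sigma^{-1/2}M$ lie in $[\frac23-\frac1{10},\frac23+\frac1{10}]\subset[\frac12,1]$, and
\begin{equation}\label{eq:round}
I\preceq\Cov(M^{-1}\eta'')\preceq4I,\qquad\|M^{-1}\|\le2/\delta .
\end{equation}
The entries of $M$ are bounded by $2\sqrt J$, so $M$ is listed. On the retained event, $\|M^{-1}\eta''\|\le4R\sqrt d/\delta\le\Gamma$. Replace the density of $M^{-1}\eta''$ by a dominating one, at cost $\tau$. This gives a listed candidate with $\widetilde V\ge V^\star-7\tau$.

\emph{Bounds.} The good candidate has $\widetilde V\ge-H_0-1$. Run Proposition~\ref{prop:fixed} with failure probability $\alpha$ divided by the number of candidates. With probability at least $1-\alpha$, the largest estimate satisfies $\hat\ell\ge V^\star-10\tau$, and the returned model satisfies $\cL\ge\widetilde\cL\ge\hat\ell-\tau$. Every candidate belongs to the family, so $\cL\le V^\star$. Finally, $UB-LB=11\tau\le\eps$.

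\emph{Running time.} We have $\log\Gamma=\poly(s,1/\eps)$. For A and B there are $O(\log\Gamma)^r$ scale vectors. They are paired with $(r/\tau)^{O(r)}$ normal products or $\exp((r/\tau)^{O(1)})$ log-concave products. For C and D there are $J^{J-2}$ trees, $O(\log\Gamma)^{J-1}$ scale vectors, and $(J/\delta)^{O(J^2)}=\exp(O(J^3\log J/\eps))$ matrices $M$. They are paired with the lists of Proposition~\ref{prop:list}. Multiplying by the cost in Proposition~\ref{prop:fixed} gives the four bounds. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:tree}.}
Take parameters within $\eps/3$ of the supremum. The supremum is at least $-\log J$, so $-\log P_n\le H:=N(\log J+1)$ for every $n$.

Fix an observation. Let $m_u$ be the largest systematic utility among the available leaves below $u$. For a child $c$ of $u$, define
\[
g_c=\frac{m_u-m_c}{\lambda_u}\ge0,\qquad
\rho_c=\frac{\lambda_c}{\lambda_u}\le1,\qquad
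e_u=\frac{q_u-m_u}{\lambda_u},
\]
with $\rho_c=e_c=0$ when $c$ is a leaf. Then
\begin{equation}\label{eq:rec}
e_u=\log\sum_c\exp(-g_c+\rho_ce_c),\qquad
-\log P_n=\sum_{(u,c)\text{ on the chosen path}}(g_c+e_u-\rho_ce_c).
\end{equation}
Some child has $g_c=0$. By induction, $e_u$ therefore lies between $0$ and the logarithm of the number of leaves below $u$. The terms $e_u-\rho_ce_c$ have a nonnegative sum along the chosen path, so every gap $g_c$ on that path is at most $H$.

\emph{Stability.} Choose $\mu\in(0,1)$, the reciprocal of an integer, with $3(L+1)^2(3+\log J)\mu\le\eps/3$. Choose an integer $H'\ge H+2+\log(J^2/\mu)$. Both $1/\mu$ and $H'$ can be taken polynomial in $s/\eps$. Suppose that a second admissible parameter vector changes every $\rho_c$ and every $\min\{g_c,H'\}$ by at most $\mu$.

Clipping the gaps at $H'$ changes one step of the recursion \eqref{eq:rec} by at most $J^2e^{-H'}\le\mu$. Log-sum-exp is $1$-Lipschitz in the maximum norm. Each level of the recursion thus adds an error of at most $(3+\log J)\mu$, and every $e_u$ changes by at most $E=(L+1)(3+\log J)\mu$. The gaps on the chosen path lie below the clipping level, so they change by at most $\mu$. Hence $\log P_n$ changes by at most $3(L+1)E\le\eps/3$.

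\emph{A short parameter vector.} Treat $\beta'$ and all scales $\lambda'_u$, including that of the root, as variables. Impose the following requirements.
\begin{itemize}
\item Every scale is at least $1$, and no nest has a larger scale than its parent.
\item In each menu, the systematic utilities keep their weak order. This makes every $m_u$ a linear function of $\beta'$.
\item Every $\rho_c$, and every $g_c\le H'$, stays in the same closed interval of the grid with spacing $\mu/2$. Every $g_c>H'$ stays at least $H'$.
\end{itemize}
After clearing denominators, these are linear inequalities of polynomial encoding length. A positive multiple of the original parameters satisfies them. By (F4), some solution is bounded by $\Gamma=2^{\poly(s/\eps)}$. Dividing by the root scale gives $\|\beta'\|_\infty\le\Gamma$ and $\lambda'_u\in[1/\Gamma,1]$.

Round every scale down to an integer power of $1+\mu/(2H')$. This preserves admissibility, and it changes the ratios and clipped gaps by at most another $\mu/2$. The stability estimate therefore applies to the rounded parameters.

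\emph{The algorithm.} Enumerate the $(s/\eps)^{O(L)}$ admissible rounded scale vectors. For each, the log-likelihood is concave in $\beta$ (Daganzo and Kusnic 1993) and has Lipschitz constant $2^{\poly(s/\eps)}$. Maximize it over $\|\beta\|_\infty\le\Gamma$ by the ellipsoid method (Gr\"otschel, Lov\'asz, and Schrijver 1988), and return the best result. Allowing a total error of $\eps/3$ in these solves and comparisons proves the theorem. \hfill$\square$

\section*{Appendix: Proofs for Correlated Coefficients}

\paragraph{Proof of Theorem~\ref{thm:hard}.}
We reduce from 3SAT. By adding unused variables, assume that the number $\nu$ of variables exceeds both the number of clauses and a sufficiently large absolute constant. Put
\[
\Delta=16^{-\nu-2},\qquad\gamma=\Delta^{10},\qquad k=40(\nu+2),\qquad\Lambda=\log(1/\gamma)=k\log2 .
\]

\emph{Step 1: a polytope and a parabola.} For $u,z\in\R^\nu$, define linear forms by $x_{\nu+1}=y_{\nu+1}=0$ and
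\[
x_i=\frac{u_i+x_{i+1}}4,\qquad y_i=\frac{u_i+2z_i+y_{i+1}}{16}.
\]
Write $x=x_1$ and $y=y_1$. Let $\Pi$ be the polytope given by
\[
0\le u_i\le1,\qquad0\le z_i\le1,\qquad z_i\ge x_{i+1}-(1-u_i)/3,
\]
together with the requirement that the three literal values of each clause, $u_i$ or $1-u_i$, sum to at least $1$. There are at most $6\nu$ constraints, and $x_i\in[0,1/3]$ on $\Pi$. We have the identity
\begin{equation}\label{eq:square}
16(y_i-x_i^2)=u_i(1-u_i)+2(z_i-u_ix_{i+1})+(y_{i+1}-x_{i+1}^2).
\end{equation}
If the formula is satisfiable, take a satisfying $u$ and $z_i=u_ix_{i+1}$. This point lies in $\Pi$ and has $y=x^2$.

At any point of $\Pi$,
\[
z_i\ge\max\{0,\ x_{i+1}-(1-u_i)/3\}\ge u_ix_{i+1}-u_i(1-u_i)/3 .
\]
Hence \eqref{eq:square} gives $y-x^2\ge\frac13\sum_i16^{-i}u_i(1-u_i)$. If the formula is unsatisfiable, some $u_i$ lies in $[1/3,2/3]$, since otherwise rounding $u$ would satisfy every clause. Thus $y-x^2\ge\frac2{27}16^{-\nu}\ge16\Delta$ throughout $\Pi$.

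Every constraint has slack at least $1/2$ at the point $u_i=z_i=1/2$. Suppose that $(u,z)$ violates no constraint by more than $\Delta$. Moving a fraction $2\Delta$ of the way toward that point lands in $\Pi$. The move changes each coordinate by at most $2\Delta$, and it changes $y-x^2$ by at most $2\Delta$. For an unsatisfiable formula, every such $(u,z)$ therefore satisfies
\begin{equation}\label{eq:gap}
y-x^2\ge\Delta,\qquad|x|,|y|\le1/2 .
\end{equation}

\emph{Step 2: the data.} The coefficient vector has $2\nu+1$ entries. When its first entry $\beta_0$ is positive, we write it as $\beta=\beta_0(1,u,z)$. The product of $\beta_0$ and an affine function of $(u,z)$ is a linear function of $\beta$, so it can serve as a systematic utility. In every observation, the chosen alternative has zero attributes. We list the utilities of its competitors, omitting the Gumbel terms.
\begin{enumerate}
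\item There are $12k$ observations with one competitor, of utility $-\gamma\beta_0$.
\item For each constraint $f(u,z)\ge0$ of $\Pi$, there is one observation with one competitor, of utility $-\beta_0(f+\Delta/2)$.
\item Let $c_1=(0,0)$, $c_2=\beta_0(1,x)$, and $c_3=\beta_0(x,y)$. For each $i\in\{1,2,3\}$, there is one observation with four competitors, of utilities $\pm(\zeta_l-c_{il})-\gamma\beta_0$ for $l=1,2$.
\end{enumerate}
The data have polynomial size, and $N\le13k$. We call $-N\cL$ the total loss.

\emph{Step 3: satisfiable formulas.} Take $(u,z)\in\Pi$ with $y=x^2$. Let $\zeta=\beta_0X(1,x)+Z$, where $X\in\R$ and $Z\in\R^2$ are independent and standard normal. Let $\beta_0\to\infty$. The probabilities of the observations of types 1 and 2 tend to $1$. The three centers are $\beta_0t_i(1,x)$ with $t_i=0,1,x$. When $|X-t_i|\le\gamma/2$, all four competitor utilities in observation $i$ tend to $-\infty$. This event has probability at least $\gamma/8$. The infimum of the total loss is therefore at most $3\Lambda+3\log8\le3.5\Lambda$.

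\emph{Step 4: unsatisfiable formulas.} Take any $\beta$ and any log-concave distribution of $\zeta$. Put $\rho=\gamma\beta_0$. If $\rho<1$, the observations of type 1 lose at least $12k\log(1+e^{-1})\ge5\Lambda$. If $\rho\ge1$ and some constraint is violated by more than $\Delta$, its observation loses at least $\beta_0\Delta/2\ge\Delta^{-9}/2\ge5\Lambda$. We may therefore assume that $\rho\ge1$ and that \eqref{eq:gap} holds.

The triangle $c_1c_2c_3$ then has area at least $\beta_0^2\Delta/2$ and diameter at most $2\beta_0$. Its width is at least $\beta_0\Delta/2$. Every line is thus at distance at least $\beta_0\Delta/4$ from some vertex. The probability $p_i$ of the $i$th observation of type 3 satisfies
\[
p_i\le\E\min\{1,\ e^{\rho-\|\zeta-c_i\|_\infty}\}\le\E\,e^{1-\|\zeta-c_i\|_\infty/\rho},
\]
where the second inequality uses $\rho\ge1$. Let $s_1\ge s_2$ be the principal standard deviations of $\zeta$.

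Suppose first that $s_2\ge\beta_0\Delta^2$. By (F3), the density of $\zeta$ is $O(1/(s_1s_2))$. Also $\int_{\R^2}e^{1-\|v\|_\infty/\rho}dv=8e\rho^2$. Hence $p_i=O(\gamma^2/\Delta^4)=O(\gamma^{1.6})$ for all three $i$, and the total loss is at least $4.8\Lambda-O(1)$.

Suppose instead that $s_2<\beta_0\Delta^2$. Choose $c_i$ at distance at least $\beta_0\Delta/4$ from the major axis through the mean of $\zeta$. By (F2), $\zeta$ lies within $\beta_0\Delta/8$ of this axis except with probability $e^{1-1/(8\Delta)}$. When it does, $\|\zeta-c_i\|_\infty/\rho\ge\Delta/(12\gamma)\ge1/(12\Delta)$. Thus $p_i\le2e^{1-1/(12\Delta)}$, and the total loss is at least $1/(12\Delta)-2\ge5\Lambda$.

In every case the total loss is at least $4.5\Lambda$. Hence $V^\star\ge-3.5\Lambda/N$ for satisfiable formulas, and $V^\star\le-4.5\Lambda/N$ for unsatisfiable ones. The gap is $\Lambda/N\ge(\log2)/13>1/20$. An approximation within $1/40$ distinguishes the two cases. \hfill$\square$

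\paragraph{Proof of Proposition~\ref{prop:bounded}.}
Set $\tau=1/\lceil11/\eps\rceil$. Take a centered model within $\tau$ of the supremum subject to $\Cov(\zeta)\preceq\bar\sigma^2I$. This supremum is at least $-H_0$. Put $\delta_0=\tau/(2\bar bsr)$ and $\zeta'=\zeta+\delta_0Z$, with $Z$ independent and standard normal. Each conditional logit log-probability changes by at most $2\delta_0\bar b\|Z\|$. Jensen's inequality gives
\[
P'_n\ge P_n\exp\!\big(-2\delta_0\bar b\,T_n\E\|Z\|\big)\ge e^{-\tau}P_n .
\]
The vector $\eta=\zeta'/(2\bar\sigma)$ has covariance between $\delta^2I$ and $I$, where $\delta=\delta_0/(2\bar\sigma)$.

Absorb the factor $2\bar\sigma$ into the rows $z_{ni}$, and apply Proposition~\ref{prop:scale} with all latent coordinates in a single group. Dividing by the one scale leaves the error distribution unchanged and gives $\|\beta\|_\infty\le\Gamma$. Enlarge $\Gamma$ to at least $2R\sqrt r/\delta$. Choose $M$ as in \eqref{eq:round}, now with $d=r$, and dominate the density of $M^{-1}\eta$ from the normal list of Proposition~\ref{prop:list}.

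This yields a candidate with $A=2\bar\sigma M$ whose value $\widetilde V$ is within $5\tau$ of the constrained supremum or exceeds it. It belongs to a list of size $(s\bar\sigma\bar b/\eps)^{O(r^2)}$. Applying Proposition~\ref{prop:fixed} to every listed candidate and keeping the largest estimate loses at most $4\tau$ more. \hfill$\square$

\end{document}
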